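\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Koopman Invariants as Attractors of Training in\\ Joint-Embedding Predictive Architectures}
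\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint-Embedding Predictive Architectures (JEPAs) tend to group time series by dynamical regime. Ruiz-Morales et al.\ showed that the regime indicators, which are invariants of the Koopman operator, minimize an idealized JEPA loss. The zero encoder does so too, which leaves open what training finds. We prove that training finds the indicators. We study the gradient flow of an unconstrained encoder and a linear predictor started at the identity, without assuming reversibility, mixing, discrete spectrum or a spectral gap. For a stop-gradient target we give a sharp condition on the whitened initial encoder under which the indicators are learned at every predictor learning rate. If the context window serves as its own target with probability above one half, this condition always holds, and a generic initialization succeeds for every system and every latent dimension at least the number of regimes. The constant one half is optimal. For a slow predictor we prove clustering with a moving-average target of any lag, and we identify when this requires a spectral gap. We also determine the limiting spectrum of the predictor and bound the effect of switches between regimes.
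\end{abstract}

\section{Introduction}
Self-supervised methods build representations by predicting one part of the data from another. A Joint-Embedding Predictive Architecture (JEPA) makes this prediction in latent space, against a target produced by a detached or averaged copy of its own encoder \citep{Grill2020,Assran2023}. Since the model supplies its own targets, its loss says little about the representation that training will produce.

On time series, that representation often separates the dynamical regimes of the data. \citet{RuizMorales2025} related this behavior to the Koopman operator, whose invariant functions are spanned by the indicators of the $r$ regimes. Their Theorem~3.4 describes the zeros of the loss with a linear predictor. It shows that, in latent dimension $k\ge r$, the indicators attain zero loss together with a predictor that fixes them. Their experiments single out identity initialization of the predictor as a useful inductive bias. They list the exponential moving average (EMA) target and transitions between regimes as open issues.

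A constant encoder also has zero loss, as does an encoder that merges some of the regimes. An explanation of clustering must therefore answer a dynamical question: does training from the identity predictor converge to the indicators?

Existing analyses of training do not settle this. \citet{Tang2023} study a flow whose predictor is optimal at every instant. They find a monotone objective when the transition matrix is symmetric, observe that monotonicity fails otherwise, and leave convergence open. \citet{Senge2026} reports a solution of the symmetric case. \citet{Voelcker2024} prove local instability of non-dominant subspaces for diagonalizable matrices with positive eigenvalues. Closest to our setting, \citet{Arbel2026} prove convergence to equilibria for square-integrable encoders. They use a symmetrized objective, an optimal regularized predictor and a discrete sequence of distinct canonical correlations. Collapse is stable in their flow, and they leave convergence with an EMA open. Other work treats local stability \citep{Ponce2025,Costa2026}, identity-initialized predictors on a two-feature data model \citep{Wen2022}, or identifiability at the optimum of a regularized loss \citep{Klindt2026}. Dominant subspaces of non-symmetric matrices can be computed by Oja's flow \citep{Tsuzuki2025} or by power iteration \citep{Berger2026}, but those results assume an eigenvalue gap and involve no trained predictor.

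The regime model has none of these spectral properties. Time series are rarely reversible, and the eigenvalue $1$ is repeated. A sinusoid with random phase already gives a circle rotation, whose Koopman eigenvalues are generically dense in the unit circle. A trained predictor can start to follow such a rotation and thereby erase the invariants. Our approach uses no spectral decomposition. It rests on an exact energy identity in a moving frame of the latent space.

We make three contributions.
\begin{enumerate}
\item We prove that joint training learns the regime indicators for arbitrary dynamics within the regimes and every predictor learning rate (Theorem~\ref{thm:main}). The condition on the initialization is sharp, and a simple randomization of the prediction horizon removes it (Corollary~\ref{cor:hold}).
\item We prove convergence to $r$ point clusters with an EMA target and a slowly trained predictor (Theorem~\ref{thm:ema}). No gap is needed when $k\le r$, whereas for $k>r$ the statement is false without one.
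\item We compute the limiting spectrum of the predictor under a sharp bound on its learning rate (Theorem~\ref{thm:spectrum}), and show that clustering persists for all time under rare regime switches (Theorem~\ref{thm:switch}).
\end{enumerate}

Section~\ref{sec:framework} sets up the training flow and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:sharp} tests their hypotheses on solvable examples. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope. Complete proofs are in the appendices.

\section{Theoretical Framework}\label{sec:framework}
We first describe training and then the one property of the Koopman operator that controls it. We write $|\cdot|$ for Hilbert norms (Euclidean, $L^2$ or Frobenius), $\|\cdot\|$ for operator norms, and $\sigma_j$ for the $j$-th largest singular value.

\subsection{JEPA Model and Training Flow}
Let $x,x'\in\cX$ be a context window and a target window, $\Delta$ steps apart in a stationary process. Both have the same law $\mu$. The online encoder $f$ and the target encoder $\bar f$ range over $L^2(\mu;\R^k)$, and the predictor is a matrix $M\in\R^{k\times k}$. The loss is
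\[
L=\E\,|Mf(x)-\bar f(x')|^2 .
\]
In training time $t$, the pair $(f,M)$ follows the negative gradient of $L/2$ with the target detached, and the target is an EMA of the encoder:
\begin{equation}\label{eq:flow0}
\dot f=-\tfrac12\nabla_fL,\qquad \dot M=-\tfrac\eta2\nabla_ML,\qquad \tau\dot{\bar f}=f-\bar f,\qquad M(0)=I,\quad \bar f(0)=f(0).
\end{equation}
The gradient in $f$ is taken in $L^2(\mu;\R^k)$, as in \citet{Arbel2026}. The number $\eta>0$ is the relative learning rate of the predictor, and $\tau\ge0$ is the EMA lag. The case $\tau=0$ is the stop-gradient target $\bar f=f$, for which $L$ is the idealized loss of \citet{RuizMorales2025}.

\subsection{Koopman Operator}
The Koopman operator $(\cK\psi)(x)=\E[\psi(x')\mid x]$ is a contraction of $L^2(\mu)$ that fixes the constants. Put $\cG=I-\cK$.

\begin{definition}[Admissible Constant]
A number $\kappa\ge\frac12$ is \emph{admissible} if $\|I-2\kappa\cG\|\le1$. Equivalently,
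\begin{equation}\label{eq:kappa}
\ip{u}{\cG u}\ge\kappa\max\{|\cG u|^2,|\cG^*u|^2\}\qquad\text{for all }u\in L^2(\mu).
\end{equation}
\end{definition}

This is the usual notion of cocoercivity \citep{Bauschke2017}. The value $\frac12$ is admissible for every process. Larger values can be obtained by \emph{holding}: with probability $h<1$, independently of the data, use $x$ itself as the target window. Holding replaces $\cG$ by $(1-h)\cG$. It keeps the invariant functions and makes $\kappa=1/(2(1-h))$ admissible. The same device underlies lazy Markov chains and Krasnosel'skii--Mann iteration.

Identify $f$ with the operator $F:\R^k\to L^2(\mu)$ given by $Fv=\ip{v}{f(\cdot)}$, and $\bar f$ with $\bar F$. Set
\[
P=M^T,\qquad D=I-P,\qquad \Sigma=F^*F=\E[ff^T],\qquad R=FP-\cK\bar F .
\]
Then \eqref{eq:flow0} reads
\begin{equation}\label{eq:flow}
\dot F=-RP^T,\qquad \dot D=\eta F^*R,\qquad \tau\dot{\bar F}=F-\bar F .
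\end{equation}
A subscript $0$ marks an initial value. We call the initialization \emph{whitened} if $\Sigma_0=I$. Its scale is immaterial, since multiplying $f$ by $c$ is equivalent to multiplying $\eta$ by $c^2$. The next identity is the balance law of \citet{Tian2021} in this setting.

\begin{lemma}[Balance Law]\label{lem:balance}
The flow exists for all $t\ge0$, and
\begin{equation}\label{eq:balance}
\eta(\Sigma_0-\Sigma)=I-PP^T=D+D^T-DD^T .
\end{equation}
\end{lemma}

\section{Dynamical Justification for Clustering}\label{sec:theory}
We now show that the flow selects the invariants. Each theorem is followed by the idea of its proof, and Appendix~\ref{app:proofs} contains the proofs of all lemmas and theorems.

\subsection{Dynamical Regimes and Latent Centroids}
Partition $\cX$ into regimes $\cX_1,\dots,\cX_r$ with masses $\alpha_i>0$ and indicators $\chi_i$. Let $\cV=\mathrm{span}\{\chi_1,\dots,\chi_r\}$, and let $\Pi$ be the orthogonal projection onto $\cV$.

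\begin{assumption}[Ergodic Regimes]\label{ass:regimes}
The functions fixed by $\cK$ are exactly those in $\cV$.
\end{assumption}

This is the property stated in Lemma~3.2(d) of \citet{RuizMorales2025}. It says that no regime is ever left and that each is ergodic for the transition $x\to x'$. We assume it directly, because one-step ergodicity does not imply it when a period of the signal divides $\Delta$. A contraction and its adjoint have the same fixed vectors, so the assumption gives $\Pi\cG=\cG\Pi=0$.

Split the encoder as
\[
F=A+B,\qquad A=\Pi F,\qquad B=(I-\Pi)F .
\]
The operator $A:\R^k\to\cV$ records the \emph{centroids} $c_i=\E[f(x)\mid x\in\cX_i]=F^*\chi_i/\alpha_i$, and its rank is the dimension of their span. The number $|B|^2$ is the within-regime variance of the embedding. Some statements involve the quantities
\[
\gamma=\inf\{\ip{u}{\cG u}:u\perp\cV,\ |u|=1\},\qquad \rho=\|\cK(I-\Pi)\| .
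\]
We say that there is a \emph{gap} if $\gamma>0$. An irrational rotation has $\gamma=0$ and $\rho=1$.

\subsection{JEPA Training and Koopman Invariants}
Two exact facts about the stop-gradient flow drive the argument. Neither needs Assumption~\ref{ass:regimes}. The first says that the predictor inherits the geometry of $\cK$ at every learning rate.

\begin{lemma}[Confinement of the Predictor]\label{lem:disc}
Let $\tau=0$ and $\Sigma_0=I$. Then $\|P(t)-zI\|\le\|\cK-zI\|$ for all $z\in\C$ and $t\ge0$. Consequently $\|P\|\le1$, $\|F\|\le1$ and, for every admissible $\kappa$,
\begin{equation}\label{eq:inherit}
I-\Sigma\succeq(2\kappa-1)DD^T/\eta .
\end{equation}
\end{lemma}

The second follows a latent direction $w$ that moves so as to cancel the action of the predictor on the invariants.

\begin{lemma}[Energy in a Moving Frame]\label{lem:energy}
Let $\tau=0$ and $\Sigma_0=I$. Let $w(t)\in\R^k$ solve $\dot w=-DP^Tw$, and put $y=Fw$ and $d=D^Tw$. Then
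\begin{align}
\dot y&=-\cG y+\cG Fd,\label{eq:y}\\
\frac12\ddt\bigl(|y|^2+|d|^2/\eta\bigr)&=-\ip{y}{\cG y}+2\ip{y}{\cG Fd}-Y(d),\label{eq:energy}
\end{align}
where $Y(d)=\frac12\bigl(|d|^2+|Fd|^2-|D^Td|^2/\eta\bigr)$.
\end{lemma}

For a whitened initialization, let $m=\|B_0\|^2\in[0,1]$. This is the largest within-regime variance of a unit latent direction at the start of training.

\begin{theorem}[JEPA Training Learns Regime Indicators]\label{thm:main}
Let Assumption~\ref{ass:regimes} hold, with $\tau=0$ and $\Sigma_0=I$. Suppose that $m<\kappa$ for an admissible $\kappa$. Then, for every $k\ge1$, every $\eta>0$ and every $\psi$ in the range of $A_0$,
\[
FF^*\psi\to\psi\qquad\text{and}\qquad (M-I)F^*\psi\to0\qquad\text{as }t\to\infty .
\]
Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\rank A_0=r$, then for all $i,j$,
\begin{equation}\label{eq:recover}
\alpha_i\ip{c_i}{f(\cdot)}\to\chi_i\ \text{ in }L^2(\mu),\qquad Mc_i-c_i\to0,\qquad \sqrt{\alpha_i\alpha_j}\,\ip{c_i}{c_j}\to\delta_{ij}.
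\end{equation}
\item If $\rank A_0=k$, then $B\to0$, $M\to I$, $\Sigma\to I$ and $L\to0$.
\end{enumerate}
If $\gamma>0$, all these limits are reached exponentially fast.
\end{theorem}

\begin{proof}[Proof Intuition]
By \eqref{eq:y}, the invariant part of $y$ is conserved. The only harmful term in \eqref{eq:energy} is the cross term. Lemma~\ref{lem:disc} and the condition $m<\kappa$ make the other two terms dominate it, and the resulting decrease of energy keeps them dominant. Hence $d$ is square integrable in time. Equation \eqref{eq:y} is then a perturbation of $\dot y=-\cG y$ to which the mean ergodic theorem still applies. See Appendix~\ref{app:main}.
\end{proof}

Without holding, the theorem covers every system as soon as $m<\frac12$. With holding probability $h>\frac12$, the admissible value $1/(2(1-h))$ exceeds $1\ge m$. This proves the following.

\begin{corollary}[Global Convergence]\label{cor:hold}
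Let Assumption~\ref{ass:regimes} hold, and train with $\tau=0$ and holding probability $h\in(\frac12,1)$. Then \eqref{eq:recover} holds for every $k\ge r$, every $\eta>0$ and every whitened initial encoder whose centroids are linearly independent.
\end{corollary}

The condition on the centroids is necessary, because $\dot A=ADP^T$ preserves the rank of $A$. It is also generic. Take at least $k$ linearly independent features whose $r$ regime means are linearly independent, apply a Gaussian random linear layer, and whiten. The condition then holds almost surely.

\subsection{Spectrum of the Learned Predictor}
When $k>r$, the spare latent directions may learn slowly varying features. If the regimes mix, a slow enough predictor switches these directions off. No condition on $m$ is needed.

\begin{theorem}[Limiting Spectrum]\label{thm:spectrum}
Let Assumption~\ref{ass:regimes} hold, with $\tau=0$, $\Sigma_0=I$ and $\rank A_0=r$. If $0<\eta<1-\rho^2$, then $B\to0$, $L\to0$ and \eqref{eq:recover} holds. Exactly $r$ eigenvalues of $M$ tend to $1$, and the moduli of the other $k-r$ tend to $\sqrt{1-\eta}$.
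\end{theorem}

\begin{proof}[Proof Intuition]
The balance law keeps the singular values of $M$ above $\rho$, so $B$ decays. Lemma~\ref{lem:disc} prevents $M$ from rotating far enough to suppress an invariant. See Appendix~\ref{app:spectrum}.
\end{proof}

\subsection{Training with an EMA Target}
The next theorem does not approximate the target encoder by the online encoder. It requires neither whitening nor holding, and asks instead for a slow predictor.

\begin{theorem}[Clustering at Any Lag]\label{thm:ema}
Let Assumption~\ref{ass:regimes} hold, let $\tau\ge0$, and put $j=\min\{k,r\}$. Suppose that $\Sigma_0\succ0$, that $\rank A_0=j$, and that $k\le r$ or $\gamma>0$. There is $\eta_0>0$, depending on $\cK$, $F_0$ and $\tau$, such that for $0<\eta\le\eta_0$:
\begin{enumerate}[label=(\alph*)]
\item $B\to0$, $F-\bar F\to0$, $L\to0$, and $Mc_i-c_i\to0$ for all $i$.
\item $\liminf_{t\to\infty}\sigma_j(A)\ge\frac14\min\{\sigma_j(A_0),\sigma_k(F_0)\}>0$.
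\item If $k\le r$, then $M\to I$ and $\Sigma\to\Sigma_0$. Furthermore, $\liminf_{t\to\infty}|c_i-c_l|>0$ whenever $c_i(0)\ne c_l(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Intuition]
A slow predictor stays near $I$ until most of the within-regime variance has gone. After that, the balance law pushes the singular values of $A$ away from zero. Without a gap we only know that $D$ is square integrable, so its cumulative effect need not be small. A moving frame absorbs that effect. See Appendix~\ref{app:ema}.
\end{proof}

\subsection{Switching between Regimes}
We now drop Assumption~\ref{ass:regimes} and measure its failure by $\varepsilon=\max\{\|\cG\Pi\|,\|\Pi\cG\|\}$. If each regime is left with conditional probability at most $p$, then $\varepsilon\le2\sqrt p$. Indeed, for $u\in\cV$, \eqref{eq:kappa} bounds both $|\cG u|^2$ and $|\cG^*u|^2$ by $2\ip{u}{\cG u}=\E(u(x)-u(x'))^2$, which is at most $4p|u|^2$ by stationarity.

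\begin{theorem}[Persistence of Clusters]\label{thm:switch}
Let $\tau=0$, $\Sigma_0=I$, $\gamma>0$, and $m<\bar m<\kappa\le1$ with $\kappa$ admissible. Define
\[
\bar s=\sqrt{\frac{\bar m}{1-\bar m}},\qquad
\lambda=\Bigl(1-\sqrt{\bar m/\kappa}\Bigr)\min\Bigl\{\gamma,\frac{(1-\bar m)^2\eta}{2}\Bigr\},\qquad
s_\infty=\frac{\varepsilon(1+\sqrt\eta)(1+\bar s)^2}{\lambda}.
\]
If $s_\infty<\bar s$, then for all $t\ge0$, with $\delta_t=s_\infty+\bar se^{-\lambda t}$,
\[
\|B\|\le\delta_t,\qquad \|M-I\|\le\sqrt\eta\,\delta_t,\qquad A^*A\succeq\bigl(1-\delta_t^2-2\delta_t/\sqrt\eta\bigr)I .
\]
\end{theorem}

\begin{proof}[Proof Intuition]
We apply \eqref{eq:energy} to the worst latent direction. Switching adds an error of order $\varepsilon$, which the gap absorbs. See Appendix~\ref{app:switch}.
\end{proof}

\subsection{Consequences for Latent Space Clustering}
By \eqref{eq:recover}, projecting an embedding on the $i$-th centroid returns the $i$-th indicator. The rule $\arg\max_i\alpha_i\ip{c_i}{f(x)}$ therefore identifies the regime of $x$ with probability tending to one. Training also fixes the geometry of the clusters:
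\[
|c_i-c_l|^2\to\frac1{\alpha_i}+\frac1{\alpha_l}\qquad(i\ne l).
\]
For $k=r$, Theorem~\ref{thm:main}(a) and (b) say that $f$ approaches the set of orthogonal transforms of $(\chi_i/\sqrt{\alpha_i})_{i\le r}$. Theorem~\ref{thm:ema}(c) shows that clustering does not require $k\ge r$. A single latent coordinate yields $r$ separated point clusters if its initial regime means are distinct.

\section{Sharpness on Solvable Examples}\label{sec:sharp}
The thresholds above cannot be improved. The examples consist of a fixed regime label together with bits that flip at random, and they are solved in Appendix~\ref{app:sharp}. The first adapts the two-state example of \citet{Tang2023} to a trained predictor.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $r\ge1$. In each case below there are a system satisfying Assumption~\ref{ass:regimes} and a whitened initialization with $\rank A_0=r$ that behave as stated.
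\begin{enumerate}[label=(\alph*)]
\item Given $\frac12\le\kappa<m<1$, we have $k=r$ and $\|B_0\|^2=m$, the value $\kappa$ is admissible, and $A\to0$ for $\tau=0$ and all large $\eta$. The system has period two and is trained with holding probability $1-1/(2\kappa)$.
\item Given $\rho\in(0,1)$, we have $k=r+1$, and $B\not\to0$ for $\tau=0$ and all $\eta>1-\rho^2$.
\item We have $k=r+1$ and $\gamma=0$, and $B\not\to0$ for all $\eta>0$ and $\tau\ge0$, with or without holding.
\end{enumerate}
\end{proposition}

Part (a) shows that the bound on $m$ in Theorem~\ref{thm:main} is optimal, and that Corollary~\ref{cor:hold} fails for every $h<\frac12$. Part (b) shows that the bound on $\eta$ in Theorem~\ref{thm:spectrum} is optimal. Part (c) shows that the alternative ``$k\le r$ or $\gamma>0$'' cannot be removed from Theorem~\ref{thm:ema}.

\section{Discussion}\label{sec:discussion}
\citet{RuizMorales2025} report that the trained predictor nearly fixes the cluster centroids and has $r$ dominant eigenvalues near $1$. Equation \eqref{eq:recover} and Theorem~\ref{thm:spectrum} derive both properties as limits of the training flow. Proposition~\ref{prop:sharp}(a) qualifies the role of identity initialization. With a fast predictor and oscillatory data, it can lead all centroids to merge. Holding rules this out and changes only how training pairs are sampled.

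The analysis has limitations. It concerns a population gradient flow in function space with a linear predictor. The proofs use only that $\cK$ is a contraction with the stated behavior on $\cV$. They therefore also cover a linear layer on fixed orthonormal features whose span contains $\cV$, with $\cK$ replaced by its compression. They do not cover stochastic training of a deep network. The sharp thresholds are proved for $\tau=0$ and whitened initialization, and the constant $\eta_0$ in Theorem~\ref{thm:ema} is not explicit.

\section{Conclusion}\label{sec:conclusion}
Regime indicators were known to be among the minimizers of the JEPA loss. We have shown that training from an identity predictor converges to them, without spectral assumptions on the regimes, and we have found the threshold at which this guarantee fails. It remains open whether Corollary~\ref{cor:hold} holds at every EMA lag, and whether the moving-frame identity has an analogue for nonlinear predictors.

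\appendix
\section{Detailed Proofs for Sections~\ref{sec:framework} and~\ref{sec:theory}}\label{app:proofs}
Write $\bar A=\Pi\bar F$ and $\bar B=\bar F-\bar A$. We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item A function on a half-line that is square integrable and has a bounded derivative tends to zero (Barbalat's lemma).
\item Let $Z(t)$ be a $C^1$ family of $p\times q$ matrices, and let $\sigma$ be $\sigma_1(Z)$ or $\sigma_{\min\{p,q\}}(Z)$. Then $\sigma$ is locally Lipschitz. Wherever it is positive and differentiable, $\dot\sigma=\re\ip{u}{\dot Zv}$ for any unit vectors with $Zv=\sigma u$ and $Z^*u=\sigma v$. Indeed, with $u$ and $v$ frozen, one of $|Z(t)v|$ and $|Z(t)^*u|$ touches $\sigma(t)$ from one side.
\item Under Assumption~\ref{ass:regimes},
\[
L=|FP|^2-2\ip{FP}{\cK\bar F}+|\bar F|^2\le|AP-\bar A|^2+(|BP|+|\bar B|)^2 .
\]
\end{enumerate}

\subsection{Proofs of Lemmas~\ref{lem:balance}, \ref{lem:disc} and~\ref{lem:energy}}
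\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The vector field in \eqref{eq:flow} is Lipschitz on bounded sets, so there is a unique solution for as long as it stays bounded. Both $PP^T$ and $\eta\Sigma$ have derivative $-\eta(F^*RP^T+PR^*F)$, which gives \eqref{eq:balance}. Next,
\[
\ddt|F|^2=-2|FP|^2+2\ip{\cK\bar F}{FP}\le|\bar F|^2,\qquad \tau\ddt|\bar F|^2\le|F|^2-|\bar F|^2 .
\]
Thus $|F|^2+\tau|\bar F|^2$ grows at most exponentially. By \eqref{eq:balance}, so does $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Complexify, and put $Z=P-zI$, $\zeta=\|Z\|$ and $\nu=\|\cK-zI\|$. Since $\cK$ fixes the constants, $\zeta(0)=|1-z|\le\nu$. By \eqref{eq:flow},
\[
\dot Z=\eta\bigl(F^*(\cK-zI)F-\Sigma Z\bigr).
\]
Take unit vectors with $Zv=\zeta u$ and $Z^*u=\zeta v$. For every unit vector $\xi$,
\[
|P^*\xi|^2=|z|^2+2\re(\bar z\,\xi^*Z\xi)+|Z^*\xi|^2 .
\]
Now $u^*Zu=\zeta v^*u=v^*Zv$ and $|Z^*v|\le\zeta=|Z^*u|$. Hence $|P^*v|\le|P^*u|$. Since $PP^*=(1-\eta)I+\eta\Sigma$, this gives $|Fv|\le|Fu|$. By (F2), at almost every time with $\zeta>\nu$,
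\[
\dot\zeta\le\eta\bigl(\nu|Fu||Fv|-\zeta|Fu|^2\bigr)\le\eta(\nu-\zeta)|Fu|^2\le0 .
\]
So $\zeta$ never exceeds $\nu$.

The choice $z=0$ gives $\|P\|\le1$, and then $\Sigma\preceq I$ by \eqref{eq:balance}. The choice $z=1-1/(2\kappa)$ gives $\|I-2\kappa D\|\le1$, that is, $D+D^T\succeq2\kappa DD^T$. Together with \eqref{eq:balance}, this is \eqref{eq:inherit}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Here $R=\cG F-FD$ and $P^Tw=w-d$. Therefore
\[
\dot y=-RP^Tw-FDP^Tw=-\cG F(w-d),
\]
which is \eqref{eq:y}. Also $\dot d=\eta R^*y-D^TDP^Tw$, so
\[
\ip{d}{\dot d}/\eta=\ip{y}{\cG Fd}-\ip{Dd}{\Sigma w+DP^Tw/\eta}.
\]
The balance law can be written $\eta(I-\Sigma)=DP^T+D^T$. It gives $\Sigma w+DP^Tw/\eta=w-d/\eta$, so the last inner product equals $|d|^2-\ip{d}{Dd}/\eta$. The balance law also gives
\[
2\ip{d}{Dd}/\eta=|d|^2-|Fd|^2+|D^Td|^2/\eta .
\]
Hence $\ip{d}{\dot d}/\eta=\ip{y}{\cG Fd}-Y(d)$. Adding $\ip{y}{\dot y}$ yields \eqref{eq:energy}.
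\end{proof}

\subsection{Two Auxiliary Lemmas}
For $0\le\ell<1$, consider the cone condition
\begin{equation}\tag{$\mathrm{C}_\ell$}
|Bv|^2+|D^Tv|^2/\eta\le\frac{\ell}{1-\ell}\,|Av|^2\qquad\text{for all }v\in\R^k .
\end{equation}
For a whitened initialization with $m<1$, condition $(\mathrm C_m)$ holds at $t=0$.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $\tau=0$ and $\Sigma_0=I$, and let $\kappa$ be admissible. Suppose that, at a given time, one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\kappa>1$. In this case set $\bar m=1$ and $c_*=(\kappa-1)/(2\kappa-1)$.
\item $0<\bar m<\kappa\le1$ and $(\mathrm C_{\bar m})$ holds. In this case set $c_*=(1-\bar m)^2/2$.
\end{enumerate}
Put $\theta=1-\sqrt{\bar m/\kappa}>0$. Then, for all $w,d\in\R^k$,
\[
\ip{Bw}{\cG Bw}-2\ip{Bw}{\cG Bd}+Y(d)\ge\theta\bigl(\gamma|Bw|^2+c_*|d|^2\bigr).
\]
\end{lemma}

\begin{proof}
We first show that
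\begin{equation}\label{eq:Ybounds}
Y(d)\ge|Bd|^2/\bar m\qquad\text{and}\qquad Y(d)\ge c_*|d|^2 .
\end{equation}
Let $a=|Ad|^2$, $b=|Bd|^2$, $e=|D^Td|^2/\eta$ and $Q=a+b+e$. By \eqref{eq:inherit}, the number $n=|d|^2-a-b-(2\kappa-1)e$ is nonnegative. By the definition of $Y$,
\[
Y(d)=\tfrac12n+Q-(2-\kappa)e .
\]
In case (i), this is at least $b$. Also $e\le|d|^2/(2\kappa-1)$, so $Y(d)\ge\frac12(|d|^2-e)\ge c_*|d|^2$.

In case (ii), the cone condition at $v=d$ says $b+e\le\bar mQ$. Since $2-\kappa\le2-\bar m\le1/\bar m$, we get $Y(d)\ge Q-e/\bar m\ge b/\bar m$. We also get
\[
Y(d)\ge\tfrac12n+\bigl(1-(2-\bar m)\bar m\bigr)Q\ge c_*(n+Q)\ge c_*|d|^2,
\]
where the last step uses $\kappa\le1$. This proves \eqref{eq:Ybounds}.

Now let $X=\ip{Bw}{\cG Bw}\ge\gamma|Bw|^2$. By \eqref{eq:kappa} and \eqref{eq:Ybounds},
\[
2\ip{Bw}{\cG Bd}\le2|\cG^*Bw||Bd|\le2\sqrt{X/\kappa}\,\sqrt{\bar mY(d)}\le(1-\theta)\bigl(X+Y(d)\bigr).
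\]
The claim follows.
\end{proof}

The second lemma is a mean ergodic theorem with forcing. Its unforced system is zero-reward temporal difference learning with an averaged target \citep[compare][]{Lee2019,Lyle2021}. The density argument in its proof is the classical one \citep{Eisner2015}.

\begin{lemma}[Forced Mean Ergodic Theorem]\label{lem:erg}
Let Assumption~\ref{ass:regimes} hold. Let $u,v$ be $C^1$ curves in $(\cV^\perp)^k$ on $[T,T')$ with
\[
\dot u=-(u-\cK v)+\cG g_0+g+g_1,\qquad \tau\dot v=u-v-g+g_2 .
\]
Suppose that $g_0=0$ if $\tau>0$, and that $g=g_2=0$ if $\tau=0$. Put
\[
e^2=|u|^2+\tau|v|^2,\qquad q=|u-\cK v|^2+|u-v|^2+|v|^2-|\cK v|^2,\qquad \cN=\sup e+\Bigl(\int q\Bigr)^{1/2},
\]
and $\Gamma=\|g_0\|_{L^2}+\|g\|_{L^2}+\|g_1\|_{L^1}+\|g_2\|_{L^1}$, with norms taken over $[T,T')$. Then
\[
\cN\le C\,(e(T)+\Gamma),
\]
where $C$ depends only on $\tau$. If $T'=\infty$ and $\Gamma<\infty$, then $u,v\to0$.
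\end{lemma}

\begin{proof}
Direct computation gives
\begin{equation}\label{eq:e2}
\ddt e^2=-q+2\ip{\cG^*u}{g_0}+2\ip{u-v}{g}+2\ip{u}{g_1}+2\ip{v}{g_2}.
\end{equation}
If $\tau=0$, then $v=u$ and $q=2\ip{u}{\cG u}\ge|\cG^*u|^2$. Integrating \eqref{eq:e2} therefore gives $\cN^2\le C(e(T)^2+\cN\Gamma)$ on every compact interval $[T,t]$. This proves the bound.

Write the unforced system as $\dot z=Jz$, where $z=(u,v)$ if $\tau>0$ and $z=u$ if $\tau=0$, and use $e$ as the Hilbert norm. Then $2\ip{z}{Jz}=-q(z)$ and $e(Jz)^2\le Cq(z)$. Hence $\exp(tJ)$ is a contraction, and the norm of $\exp(tJ)Jz$ is nonincreasing and square integrable. So $\exp(tJ)\to0$ on the range of $J$. A vector orthogonal to this range has $q=0$, so $u=v=\cK v\in\cV\cap\cV^\perp=\{0\}$. The range is thus dense, and every unforced solution tends to zero.

Finally, apply the bound to the difference between the forced solution and the unforced solution that agrees with it at time $t_0$. This shows that $\limsup e$ is at most $C$ times the value of $\Gamma$ on $[t_0,\infty)$. Let $t_0\to\infty$.
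\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (JEPA Training Learns Regime Indicators)}\label{app:main}
\begin{proof}
Let $w,y,d$ be as in Lemma~\ref{lem:energy}, and put $\cE=|Bw|^2+|d|^2/\eta$. Since $\Pi\cG=0$, equation \eqref{eq:y} shows that $Aw=A_0w(0)$ is constant. Since also $\cG\Pi=0$, equation \eqref{eq:energy} gives
\begin{equation}\label{eq:decay}
\tfrac12\dot\cE\le-\theta\bigl(\gamma|Bw|^2+c_*|d|^2\bigr)
\end{equation}
at every time at which Lemma~\ref{lem:diss} applies.

\emph{Step 1: \eqref{eq:decay} holds for all $t$.} This is immediate if $\kappa>1$. Otherwise fix $\bar m\in(m,\kappa)$. The map $w(0)\mapsto w(t)$ is invertible, and $A_0$ is injective because $m<1$. So $A(t)$ is injective for all $t$. Suppose that $(\mathrm C_m)$ holds on $[0,t_1]$, as it does for $t_1=0$. By continuity and injectivity, $(\mathrm C_{\bar m})$ holds on $[0,t_2]$ for some $t_2>t_1$. On that interval $\cE$ is nonincreasing and $|Aw|$ is constant, for every solution $w$. Hence $(\mathrm C_m)$ holds on $[0,t_2]$. As $(\mathrm C_m)$ is a closed condition, it holds for all $t$.

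\emph{Step 2: convergence in the moving frame.} By \eqref{eq:decay}, $y$ and $d$ are bounded and $\int_0^\infty|d|^2<\infty$. The balance law gives
\begin{equation}\label{eq:w}
\eta\bigl(|w|^2-|y|^2\bigr)=\eta\ip{w}{(I-\Sigma)w}=2\ip{w}{d}-|d|^2,
\end{equation}
so $w$ is bounded. By Lemma~\ref{lem:disc}, $F$ and $P$ are bounded too. Thus $\dot d$ is bounded, and $d\to0$ by (F1). The curve $u=Bw$ satisfies $\dot u=-\cG u+\cG Bd$, and $Bd$ is square integrable. Lemma~\ref{lem:erg} gives $Bw\to0$.

\emph{Step 3: removing the frame.} Let $\psi=A_0w(0)$, so that $y=\psi+Bw\to\psi$. Since $0\preceq I-\Sigma\preceq I$, equation \eqref{eq:w} gives $|(I-\Sigma)w|^2\le2|w||d|/\eta\to0$. Therefore
\[
F^*\psi-w=-F^*Bw-(I-\Sigma)w\to0 .
\]
Applying $F$ gives $FF^*\psi\to\psi$. Applying $D^T=I-M$ gives $(I-M)F^*\psi\to0$.

For (a), take $\psi=\chi_i$ and use $F^*\chi_i=\alpha_ic_i$. The third limit in \eqref{eq:recover} follows by pairing the first with $\chi_j$.

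For (b), write $w(t)=N(t)w(0)$, so that $BN\to0$ and $D^TN\to0$. The operator $A_0$ is injective and $A_0N^{-1}=A$ is bounded, so $N^{-1}$ is bounded. Hence $B\to0$ and $D\to0$. Then $\Sigma\to I$ by \eqref{eq:balance}, and $L\to0$ by (F3).

If $\gamma>0$, then \eqref{eq:decay} makes $\cE$ decay exponentially. Each error above is bounded by a constant times a positive power of such energies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum} (Limiting Spectrum)}\label{app:spectrum}
\begin{proof}
Let $c=1-\eta>\rho^2$. By \eqref{eq:balance}, $PP^T=cI+\eta\Sigma\succeq cI$. Thus
\[
\ddt|B|^2=-2|BP|^2+2\ip{\cK B}{BP}\le-|BP|^2+|\cK B|^2\le-(c-\rho^2)|B|^2,
\]
so $B\to0$ exponentially. Moreover,
\[
\ddt|D|^2/\eta=-2|AD|^2-2|BD|^2+2\ip{BD}{\cG B}\le-2|AD|^2+\tfrac12|\cG B|^2 .
\]
Hence $AD$ is square integrable. All variables are bounded by Lemma~\ref{lem:disc}, so $AD\to0$ by (F1), and $L\to0$ by (F3).

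Let $(A_*,P_*)$ be a limit point of the finite-dimensional curve $(A,P)$. Since $A_*P_*=A_*$, the contraction $P_*^T$ fixes $(\ker A_*)^\perp$ pointwise, and so does $P_*$. Thus $P_*=I\oplus P_1$ on $(\ker A_*)^\perp\oplus\ker A_*$. From $P_*P_*^T=cI+\eta A_*^*A_*$ we obtain
\begin{equation}\label{eq:limit}
A_*^*A_*=I\oplus0,\qquad P_1P_1^T=cI .
\end{equation}

Let $\zeta$ be an eigenvalue of $P_1$, so that $|\zeta|^2=c$. By Lemma~\ref{lem:disc}, $|\zeta-z|\le\max\{|1-z|,\rho+|z|\}$ for all $z$. Sending $z$ to infinity in the direction $-e^{i\phi}$ gives $\re(\zeta e^{-i\phi})\le\max\{\cos\phi,\rho\}$ for all $\phi$. So $\zeta$ lies in the convex hull of $1$ and the centered disc of radius $\rho$. Write $\zeta=s+(1-s)\omega$ with $|\omega|\le\rho$ and $0\le s<1$. Since $\rho\sqrt c<c$,
\[
c=s\re\zeta+(1-s)\re(\bar\zeta\omega)<s\re\zeta+(1-s)c .
\]
Hence $\re\zeta>c$. As $P_1$ is normal, it follows that
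\begin{equation}\label{eq:growth}
\ip{v}{P_*v}-|P_*^Tv|^2>0\qquad\text{for every unit }v\in\ker A_* .
\end{equation}

Let $\sigma=\sigma_r(A)$. It stays positive, because $\dot A=ADP^T$ preserves rank. By \eqref{eq:limit}, its limit points lie in $\{0,1\}$, so by continuity it tends to $0$ or to $1$. By (F2), for almost every $t$,
\[
\ddt\log\sigma=\ip{v}{DP^Tv}=\ip{v}{Pv}-|P^Tv|^2,
\]
where $v$ is a unit vector with $|Av|=\sigma$. If $\sigma\to0$, this derivative is negative along a sequence of times tending to infinity. A limit point of $(A,P,v)$ along that sequence contradicts \eqref{eq:growth}.

So $\sigma\to1$. Since $\|A\|\le1$, the operator $AA^*$ tends to the identity of $\cV$. Together with $B\to0$ and $AD\to0$, this gives \eqref{eq:recover}. Every $A_*$ has rank $r$, so \eqref{eq:limit} gives the statement on eigenvalues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ema} (Clustering at Any Lag)}\label{app:ema}
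\begin{proof}
Put $a=\min\{\sigma_j(A_0),\sigma_k(F_0)\}$, $b=\|F_0\|$ and $\beta=\tau/(1+\tau)$. Define
\[
U=A-\bar A,\qquad S=A-\beta U,\qquad R_A=U-AD,\qquad R_B=B-\cK\bar B-BD,
\]
so that $R=R_A+R_B$. From \eqref{eq:flow},
\begin{gather}
(1+\tau)\dot S=SD+\beta UD+R_AD^T,\label{eq:S}\\
\dot B=-(B-\cK\bar B)+BD+R_BD^T,\qquad \tau\dot{\bar B}=B-\bar B .\label{eq:B}
\end{gather}
If $\tau>0$, then also $\dot U=-R_A+R_AD^T-U/\tau$. If $\tau=0$, then $U=0$, and all terms containing $U$ below are omitted. We fix a small $\delta\in(0,1)$. Constants $C$, and those in $O(\cdot)$, may depend on $\cK$, $F_0$ and $\tau$. They do not depend on $\delta$, on $\eta$, or on the time $T$ chosen next.

\emph{Step 1: the initial phase.} For $\eta=0$ we have $D=0$ and $A=\bar A=A_0$, and $B,\bar B\to0$ by Lemma~\ref{lem:erg}. On a fixed time interval the solution depends continuously on $\eta$, and $D=O(\eta)$. We can therefore choose $T$, and then $\eta_0\le1$, such that for $0<\eta\le\eta_0$,
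\[
|B|+|\bar B|+|U|+|S-A_0|+|D|/\sqrt\eta\le\delta\qquad\text{at time }T .
\]
Let $[T,T')$ be the maximal interval on which
\begin{equation}\label{eq:boot}
|B(t)|^2+\int_T^t|B-\cK\bar B|^2<\delta,\qquad \sigma_j(S)>a/4,\qquad \sigma_1(S)<4b .
\end{equation}
Steps 2--5 take place on this interval and improve all three bounds.

\emph{Step 2: the predictor.} Let $\Phi=|D|^2/\eta+|U|^2$. Then
\[
\dot\Phi=-2|R_A|^2-2|U|^2/\tau+2\ip{UD}{R_A}+2\ip{BD}{R_B}.
\]
The last term equals $2\ip{BD}{B-\cK\bar B}-2|BD|^2$, which is at most $\frac12|B-\cK\bar B|^2$. So, while $\tau|D|^2\le1$,
\[
\dot\Phi\le-|R_A|^2-|U|^2/\tau+\tfrac12|B-\cK\bar B|^2 .
\]
This gives $|D|^2\le\Phi\le2\delta$, so the condition $\tau|D|^2\le1$ persists if $\delta$ is small. Since $SD=U-R_A-\beta UD$, we obtain
\begin{equation}\label{eq:small}
|D|^2+|U|^2+\int_T^t\bigl(|R_A|^2+|U|^2+|SD|^2\bigr)\le C\delta .
\end{equation}

\emph{Step 3: the singular values.} Let $\sigma$ be $\sigma_1(S)$ or $\sigma_j(S)$, with unit vectors satisfying $Sv=\sigma u$ and $S^*u=\sigma v$. Then
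\[
|D^Tv|=|(SD)^*u|/\sigma\le C|SD|,\qquad \ip{v}{\Sigma v}=\sigma^2+O(\sqrt\delta),\qquad \|\Sigma\|\le C .
\]
The balance law gives
\[
2\ip{v}{Dv}=\eta\ip{v}{(\Sigma_0-\Sigma)v}+|D^Tv|^2,\qquad Dv=\eta(\Sigma_0-\Sigma)v-PD^Tv .
\]
Use the first identity for the term $SD$ in \eqref{eq:S}, and the second for the term $UD$. By (F2), almost everywhere,
\[
(1+\tau)\dot\sigma=\frac\eta2\Bigl[\sigma\bigl(\ip{v}{\Sigma_0v}-\sigma^2\bigr)+O(\sqrt\delta)\Bigr]+O\bigl(|R_A|^2+|U|^2+|SD|^2\bigr).
\]
We have $a^2\le\ip{v}{\Sigma_0v}\le b^2$. For small $\delta$, the bracket is thus positive when $\sigma\in[a/4,a/2]$ and negative when $\sigma\in[2b,4b]$. At time $T$ we have $\sigma\in[a/2,2b]$. By \eqref{eq:small}, it follows that
\[
a/2-C\delta\le\sigma_j(S)\le\sigma_1(S)\le2b+C\delta .
\]

\emph{Step 4: within-regime variance when $\gamma>0$.} Use the notation of Lemma~\ref{lem:erg} with $(u,v)=(B,\bar B)$. By \eqref{eq:B}, the only forcing is $g_1=BD+R_BD^T$, and $|g_1|\le C\sqrt\delta\,e$. Since
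\[
\gamma|\bar B|\le|\cG\bar B|\le|B-\cK\bar B|+|B-\bar B|,
\]
we have $e^2\le Cq$. For small $\delta$, \eqref{eq:e2} now gives $\ddt e^2\le-q/2$. So $e$ decays exponentially, and the first expression in \eqref{eq:boot} is at most $C\delta^2$.

\emph{Step 5: within-regime variance when $k\le r$.} Now $S$ is bounded below on $\R^k$, so \eqref{eq:small} gives $\int|D|^2\le C\delta$. Define $N$ by $N(T)=I$ and $(1+\tau)\dot N=-DN$. By \eqref{eq:S},
\[
(1+\tau)\ddt(SN)=(\beta UD+R_AD^T)N,\qquad\text{and}\qquad \int|\beta UD+R_AD^T|\le C\delta .
\]
For $\xi\in\R^k$ we have $|N\xi|\le(4/a)|SN\xi|$. Gr\"onwall's inequality then shows that $|SN\xi|$ stays within a factor $\exp(C\delta)$ of $|S(T)\xi|$. Hence
\begin{equation}\label{eq:N}
\|N\|+\|N^{-1}\|\le C,\qquad |SN-A_0|\le C\delta .
\end{equation}
By \eqref{eq:B}, the pair $(u,v)=(BN,\bar BN)$ satisfies the system of Lemma~\ref{lem:erg} with
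\[
g_0=0,\qquad g=\beta BDN,\qquad g_1=R_BD^TN,\qquad g_2=\beta(B-\bar B)DN .
\]
By \eqref{eq:N}, $|g|\le Ce|D|$ and $|g_1|+|g_2|\le C(\sqrt q\,|D|+e|D|^2)$. On every compact interval $[T,t]$ this gives $\Gamma\le C\sqrt\delta\,\cN$. The lemma yields $\cN\le C\delta+C\sqrt\delta\,\cN$, so $\cN\le C\delta$ for small $\delta$. Thus $\Gamma$ is bounded uniformly in $t$, and the first expression in \eqref{eq:boot} is again at most $C\delta^2$.

\emph{Step 6: conclusion.} For small $\delta$, all bounds in \eqref{eq:boot} have been strictly improved, so $T'=\infty$. We have $B,\bar B\to0$, either by Step 4, or by Step 5, Lemma~\ref{lem:erg} and \eqref{eq:N}. All variables are bounded, and hence so are their derivatives. By \eqref{eq:small} and (F1), $R_A$, $U$ and $SD$ tend to zero. So do $AD$, $A-S$, $F-\bar F$ and, by (F3), $L$. Since $(I-M)c_i=(AD)^*\chi_i/\alpha_i$, this proves (a). Part (b) follows from \eqref{eq:boot}.

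If $k\le r$, then $SD\to0$ gives $D\to0$, and $\Sigma\to\Sigma_0$ by \eqref{eq:balance}. By \eqref{eq:N}, $\limsup|N^Tc_i(t)-c_i(0)|\le C\delta$ for each $i$. As $N$ is bounded, distinct initial centroids remain separated in the limit if $\delta$ is small. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:switch} (Persistence of Clusters)}\label{app:switch}
\begin{proof}
While $A$ is injective, define the locally Lipschitz function
\[
s(t)=\max_{|Av|=1}\bigl(|Bv|^2+|D^Tv|^2/\eta\bigr)^{1/2}.
\]
We have $s(0)<\bar s$. Work on the maximal interval on which $A$ is injective and $s<\bar s$. Condition $(\mathrm C_{\bar m})$ holds there.

Fix a time at which $s$ is differentiable. Take a maximizer $w$, and continue it to nearby times as in Lemma~\ref{lem:energy}. The function $(1+s^2)|Aw|^2-|y|^2-|d|^2/\eta$ is nonnegative and vanishes at the chosen time, so its derivative vanishes there. By \eqref{eq:y} and \eqref{eq:energy}, this says
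\[
s\dot s=-\ip{Bw}{\cG Bw}+2\ip{Bw}{\cG Bd}-Y(d)+\Xi,
\]
where
\[
\Xi=s^2\ip{Aw}{\cG F(w-d)}+\ip{Aw}{\cG Fd}-\ip{Bw}{\cG A(w-2d)} .
\]
We have $|Aw|=1$, $|Bw|\le s$, $|d|\le\sqrt\eta\,s$ and $\|F\|\le1$. Therefore
\[
|\Xi|\le\varepsilon\bigl[s^2(1+s+\sqrt\eta\,s)+\sqrt\eta\,s+s(1+2\sqrt\eta\,s)\bigr]\le\varepsilon s(1+\sqrt\eta)(1+s)^2\le\lambda s_\infty s .
\]
Lemma~\ref{lem:diss}(ii) bounds the sum of the other terms by $-\lambda s^2$. Hence $\dot s\le-\lambda(s-s_\infty)$ almost everywhere. This includes times at which $s=0$, since $\dot s=0$ there. It follows that
\[
s(t)\le s_\infty+(s(0)-s_\infty)e^{-\lambda t}\le\max\{s(0),s_\infty\}<\bar s .
\]
For a unit vector $v$, the balance law gives $1-|Fv|^2\le2|D^Tv|/\eta$. Thus
\begin{equation}\label{eq:lower}
1\le(1+s^2)|Av|^2+2s|Av|/\sqrt\eta .
\end{equation}
So $A$ stays uniformly injective, and the maximal interval is $[0,\infty)$. The three claims follow from $s\le\delta_t$, $\|A\|\le1$ and \eqref{eq:lower}.
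\end{proof}

\section{Detailed Proofs for Section~\ref{sec:sharp}}\label{app:sharp}
In each example, a state consists of a uniform label $i\in\{1,\dots,r\}$, which never changes, and independent uniform signs $\omega_n$. In one transition the signs flip independently, $\omega_n$ with probability $(1-\lambda_n)/2$. A product of distinct signs, multiplied by $\chi_i$, is an eigenfunction of $\cK$, and its eigenvalue is the product of the corresponding $\lambda_n$. These functions form an orthogonal basis. In all cases below no nonempty product of the $\lambda_n$ equals $1$, so Assumption~\ref{ass:regimes} holds.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Use one sign $\omega$ with $\lambda=1-1/\kappa\in[-1,0)$. This is a deterministic flip with holding probability $1-1/(2\kappa)$, so $\kappa$ is admissible. The flow preserves the form $f_i=\sqrt r\,\chi_i\,(a+b\omega)$, $M=pI$, and reduces to
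\[
\dot a=p(1-p)a,\qquad \dot b=p(\lambda-p)b,\qquad \dot p=\eta\bigl(a^2+\lambda b^2-p(a^2+b^2)\bigr).
\]
Start from $a^2=1-m$, $b^2=m$ and $p=1$. Then $p$ stays in $[\lambda,1]$, and $a^2+b^2\le1$ by Lemma~\ref{lem:disc}. In particular $|\dot a|,|\dot b|\le2$.

Initially $a^2+\lambda b^2=1-m/\kappa$, which we write as $-2\xi<0$. Hence $a^2+\lambda b^2\le-\xi$ on an interval $[0,t_0]$ that does not depend on $\eta$. On this interval, $\dot p\le-\eta\xi$ while $p\ge0$. If $\eta>1/(\xi t_0)$, then $p$ becomes negative before time $t_0$.

While $p<0$, $|a|$ decreases and $|b|$ does not decrease. So $a^2+\lambda b^2\le-\xi$ persists, and $\dot p\le-\eta(\xi+p)$. Thus $p$ remains negative and $\limsup p\le-\xi$. Consequently $a\to0$.

(b) Let $k=r+1$ and $f(0)=(\sqrt r\chi_1,\dots,\sqrt r\chi_r,\varphi)$, where $\varphi$ is a unit vector in $\cV^\perp$. For every $\tau$, the first $r$ coordinates stay fixed, the last stays in $\cV^\perp$, and $M=\mathrm{diag}(I_r,p)$. The balance law reads
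\begin{equation}\label{eq:scalar}
p^2=1-\eta+\eta|B|^2 .
\end{equation}
Take $\tau=0$, one sign with $\lambda=\rho$, and $\varphi=\omega$. Then $\dot p=\eta|B|^2(\rho-p)$, so $p\ge\rho$ for all time. By \eqref{eq:scalar}, $\eta|B|^2\ge\eta-(1-\rho^2)>0$.

(c) Use the same form of initialization with infinitely many signs, $0<\lambda_n<1$, $\lambda_n\to1$, and $\varphi=\sum_{n\ge1}2^{-n/2}\omega_n$. Holding only replaces the eigenvalue $\lambda_n$ by $h+(1-h)\lambda_n$, which has the same properties. Let $b_n$ and $\bar b_n$ be the coefficients of $\omega_n$ in the last coordinates of $f$ and $\bar f$. Then
\[
\dot b_n=p(\lambda_n\bar b_n-pb_n),\qquad \tau\dot{\bar b}_n=b_n-\bar b_n,\qquad \dot p=\eta\sum_nb_n(\lambda_n\bar b_n-pb_n).
\]
While $p>0$, the first two equations keep $b_n$ and $\bar b_n$ positive. The third then gives $\dot p\ge-\eta|B|^2p$. So all these quantities stay positive.

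Suppose that $B\to0$. By \eqref{eq:scalar}, $p^2\to1-\eta<1$, so there is an $n$ such that $p\le\lambda_n$ from some time on. From then on, $b_n\le\bar b_n$ implies $\dot b_n\ge0$, and $\bar b_n\le b_n$ implies $\dot{\bar b}_n\ge0$. The positive quantity $\min\{b_n,\bar b_n\}$ is therefore nondecreasing. This contradicts $B\to0$.
\end{proof}

\end{document}
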